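# Attainable Fisher Memory at Every Finite Horizon

Claude

*Autonomous unpublished manuscript*

### Horizon transfer, self-commutators, and sharp allocation thresholds

## Abstract

The finite-horizon Fisher memory $M_n$ of a noisy $N$-dimensional linear recurrence is positive definite with trace $N$. Every such matrix is known to occur in the limit $n\to\infty$. We determine which ones occur at a given horizon $n\ge2$. A target $B$ equals $M_n$ for some real carrier if and only if $B-I=T^\top T-TT^\top$ for a real $T$ with $\|T\|_2^2<n-1$. The attainable set at horizon $n$ is therefore the horizon-two set, dilated about $I$ by $n-1$ and intersected with the positive-definite cone. The same dilation law holds inside every similarity class. A linear program of size $O(N^2)$ gives the shortest horizon for any target.

The eigenvalues of the carrier impose no restriction. Every attainable $B\ne I$ is realized by a carrier similar to any prescribed cyclic matrix, such as a delay line or an orthogonal matrix with distinct eigenvalues.

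Two sharp thresholds follow. For $n\ge3$, every target with $\lambda_{\max}<n-1+1/n$ is attainable, and no larger constant works in all dimensions. The information that can be guaranteed on $b$ input channels is $N/b$ until this ratio reaches $(n+\sqrt{n^2-4})/2$, and follows an infinite staircase beyond it.

## 1. Introduction

A linear recurrent memory has a fixed amount of Fisher information to divide among its input directions. A designer may want a particular division. We ask whether it can be obtained exactly, and how many recurrent steps it takes.

Ganguli, Huh and Sompolinsky [2] introduced the spatial Fisher memory matrix for stable carriers. Lee [1] studied its finite-horizon version $M_n$ and proved results at both ends of the range of horizons. At horizon two, $M_2=I$ characterizes normal carriers. In the long-horizon limit, two-sided power-bounded carriers realize every positive-definite matrix of trace $N$.

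At a finite horizon the trace is not the only constraint. The inequality $M_n\preceq nI$ is necessary, but we show that it is not sufficient. The entries of $M_n$ are rational functions of the carrier whose degree grows with $n$, so one might expect new constraints at each horizon. In fact all of them are already present at horizon two.

This paper makes three contributions:

- **Exact attainability.** We prove a dilation law between horizons and deduce a necessary and sufficient condition for a matrix to equal $M_n$.
- **Independence of the spectrum.** Each cyclic similarity class realizes every attainable anisotropic target. Restricting to two-sided power-bounded carriers loses nothing at any horizon.
- **Sharp thresholds.** We find the largest peak below which every target is attainable, and the best guarantee for several input channels. The first result rests on a sharp norm bound for self-commutators that refines an estimate of Fong [10].

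Appendix A contains the proofs.

## 2. Finite-horizon allocation setting

We use the model of [1]. The state obeys $x_{t+1}=Wx_t+vs_t+z_t$, with $x_0=0$, independent $z_t\sim\mathcal N(0,I)$ and a real $N\times N$ carrier $W$. Put

$$
C_n=\sum_{t<n}W^t(W^t)^\top,\qquad M_n(W)=\sum_{t<n}(W^t)^\top C_n^{-1}W^t .
$$

The total Fisher memory of a unit write direction $v$ is $v^\top M_nv$. We assume $n\ge2$ and impose no stability condition. Eigenvalues of symmetric matrices are listed in decreasing order.

**Definition (allocation).** An allocation is a real symmetric $B\succ0$ with $\operatorname{tr}B=N$. Every $M_n(W)$ is an allocation. The attainable set is

$$
\mathcal R_n=\{M_n(W):W\in\mathbb R^{N\times N}\}.
$$

It is invariant under orthogonal conjugation.

**Definition (cost).** For real symmetric $H$ of trace zero,

$$
c(H)=\min\bigl\{\|T\|_2^2:\ T\text{ real},\ T^\top T-TT^\top=H\bigr\}.
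$$

The cost is finite by Proposition 3.3a. It is orthogonally invariant, even and positively homogeneous. It is lower semicontinuous by compactness, and $c(H_1\oplus H_2)\le\max\{c(H_1),c(H_2)\}$.

**Krylov dimensions.** For a subspace $U$, write

$$
\mathcal K_n(U)=U+WU+\dots+W^{n-1}U,\qquad d_n(U)=\dim\mathcal K_n(U).
$$

The one-step growth of $U$ is $q_W(U)=d_2(U)-\dim U$.

## 3. Exact attainability

### 3.1 Horizon transfer

The information assigned to a subspace $U$ cannot exceed $d_n(U)$. The following identity expresses this limit in terms of one-step growth.

**Lemma 3.1a (Krylov identity).** For every carrier and every subspace $U$,

$$
d_n(U)=\min_{\widetilde U\supseteq U}\bigl[\dim\widetilde U+(n-1)\,q_W(\widetilde U)\bigr].
$$

Enlarging a subspace cannot reduce the information assigned to it. It is therefore enough to test subspaces for which the limit is $\dim U+(n-1)q_W(U)$. In these tests the horizon appears only as a scale factor.

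**Theorem 3.1b (horizon transfer).** Let $W$ be any carrier and let $m,n\ge2$. Suppose that $I+\frac{m-1}{n-1}(M_n(W)-I)\succ0$, which is automatic for $m\le n$. Then there is a real invertible $S$ with

$$
\boxed{\frac{M_m(S^{-1}WS)-I}{m-1}=\frac{M_n(W)-I}{n-1}.}
$$

### 3.2 The attainable set

**Theorem 3.2 (attainability).** An allocation $B$ satisfies

$$
\boxed{B\in\mathcal R_n\iff c(B-I)<n-1.}
$$

In particular $\mathcal R_2\subseteq\mathcal R_3\subseteq\cdots$, and the shortest horizon for an allocation $B\ne I$ is

$$
\boxed{n_*(B)=\lfloor c(B-I)\rfloor+2.}
$$

### Classical ingredients

The subspace criterion behind §§3.1 and 3.2 is an instance of King's stability criterion and of operator scaling with prescribed marginals [3, 4, 5]. We prove the exact real version that we need, so those two sections rely on no cited theorem. Later sections use basic dimension theory of algebraic varieties and two published results.

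*Hives.* A hive of size $N$ is a real function $f$ on $\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le N\}$ such that

$$
f(p+u)+f(p+v)\ge f(p)+f(p+u+v)
$$

whenever all four points lie in the domain. Here $(u,v)$ is one of $((1,0),(0,1))$, $((1,0),(1,-1))$ and $((0,1),(-1,1))$. Its boundary differences are

$$
a_i=f(i,0)-f(i-1,0),\qquad a_i'=f(0,i)-f(0,i-1),
$$

$$
h_i=f(N-i,i)-f(N-i+1,i-1).
$$

A hive with these differences exists exactly when there are real symmetric $X$, $H$ and $X+H$ with ordered spectra $a$, $h$ and $a'$. This is due to Klyachko [6] and Knutson and Tao [7]. The real symmetric form is in Fulton [8].

*General translates.* Let a connected complex algebraic group act transitively on a variety $\mathcal Y$, and let $X,X'$ be closed subvarieties. For $g$ in a nonempty Zariski-open set, $gX\cap X'$ is empty or has dimension at most $\dim X+\dim X'-\dim\mathcal Y$. This is Kleiman's theorem [9].

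### 3.3 Computing the shortest horizon

**Proposition 3.3a (elementary bounds).** If $H$ has trace zero and eigenvalues $h_1\ge\dots\ge h_N$, then

$$
\|H\|_2\le c(H)\le h_1-h_N.
$$

If its only eigenvalues are $\alpha>0$ and $-\beta<0$, then also $c(H)\ge\beta\lceil\alpha/\beta\rceil$.

The upper bound is the standard weighted-shift estimate. It contains Fong's inequality $c(H)\le2\|H\|_2$ [10], and we do not claim it as new. With Theorem 3.2, the proposition leaves two possible values of the shortest horizon:

$$
n_*(B)\in\bigl\{\lfloor\lambda_{\max}(B)\rfloor+1,\ \lfloor\lambda_{\max}(B)\rfloor+2\bigr\}.
$$

A linear program decides between them.

**Proposition 3.3b (linear program).** The cost $c(H)$ is the minimum of $a_1-a_N$ over hives with $a'=a$ and with $h$ equal to the spectrum of $H$. Moreover $c(H\otimes I_p)=c(H)$ for every $p\ge1$.

Thus $c$ is convex and piecewise linear in the ordered spectrum. The ordered spectra in the closure of $\mathcal R_n$ form the convex polytope given by $\sum\lambda_i=N$, $\lambda_N\ge0$ and $c(\operatorname{diag}\lambda-I)\le n-1$.

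### 3.4 Isotropy at a single horizon

**Proposition 3.4 (normality).** If $M_n(W)=I$ for one $n\ge2$, then $W$ is normal.

Lee [1] proved the case $n=2$ and the converse for all $n$.

## 4. Independence of the carrier spectrum

A matrix is *cyclic* if its minimal polynomial has degree $N$. Examples are matrices with distinct eigenvalues and the nilpotent delay line.

**Theorem 4.1 (cyclic universality).** Let $W_0$ be a real cyclic matrix. For every $B\in\mathcal R_n$ with $B\ne I$, there is a real invertible $S$ such that

$$
\boxed{M_n(S^{-1}W_0S)=B.}
$$

Take $W_0$ orthogonal with distinct eigenvalues. Its similarity class consists of two-sided power-bounded carriers, and $M_n(W_0)=I$. This single class therefore realizes all of $\mathcal R_n$, for every $n$.

Neither hypothesis can be dropped. By Proposition 3.4, the target $I$ requires a normal matrix in the class. A non-cyclic carrier has $\lambda_{\max}(M_n)\le N-1$ by Lemma A.2, whereas values arbitrarily close to $N$ are attainable for $n\ge N$ by Theorem 5.1.

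## 5. Sharp allocation thresholds

### 5.1 Several input channels

The eigenvalue $\lambda_b(M_n)$ is the largest Fisher memory that a carrier can guarantee to every unit direction of some $b$-dimensional input space. It is at most $\min\{n,N/b\}$. Define

$$
\theta_n=\frac{n+\sqrt{n^2-4}}2,\qquad \sigma_1=n,\qquad \sigma_{j+1}=n-\frac1{\sigma_j}.
$$

The numbers $\sigma_j$ decrease to $\theta_n$, and $\theta_n=n-1/\theta_n\ge n-1$. Put $\mathcal S_n=[1,\theta_n]\cup\{\sigma_1,\sigma_2,\dots\}$.

**Theorem 5.1 (staircase).** For $1\le b\le N$,

$$
\boxed{\sup_W\lambda_b(M_n(W))=\max\{s\in\mathcal S_n:\ s\le N/b\}.}
$$

At horizon three the steps are the Fibonacci ratios $3,\frac83,\frac{21}8,\frac{55}{21},\dots$. For $N=32$, the dimension used in [1], the values at this horizon are:

| channels $b$ | bound $\min\{3,32/b\}$ | exact supremum |
|---|---|---|
| 10 | $3$ | $3$ |
| 11 | $32/11$ | $8/3$ |
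| 12 | $8/3$ | $8/3$ |
| 13 | $32/13$ | $32/13$ |

### 5.2 The peak below which every allocation is attainable

**Theorem 5.2a (sharp self-commutator bound).** Let $\alpha\ge\beta>0$ and $k=\lceil\alpha/\beta\rceil$. Over real symmetric trace-zero matrices of all sizes with $-\beta I\preceq H\preceq\alpha I$,

$$
\boxed{\sup c(H)=\max\Bigl\{k\beta,\ \frac{k+1}k\,\alpha\Bigr\}.}
$$

This is strictly below the weighted-shift bound $\alpha+\beta$ unless $\alpha/\beta$ is an integer. The case $\alpha<\beta$ follows from $c(-H)=c(H)$.

**Theorem 5.2b (peak threshold).** Let $n\ge3$. Every allocation with

$$
\boxed{\lambda_{\max}(B)<n-1+\frac1n}
$$

belongs to $\mathcal R_n$. With any larger constant, the statement fails in some dimension.

## 6. Implications: horizon, evenness and recurrence

1. **Horizon.** The peak of a target fixes the required horizon to within one step. Choosing different decay rates or frequencies for a cyclic carrier cannot shorten it.

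2. **Evenness.** A more even allocation can require a longer horizon. Consider
$$
B_1=\operatorname{diag}(2.8\,I_2,\ 1,\ 0.1\,I_4),\qquad B_2=\operatorname{diag}(2.75\,I_2,\ 0.3\,I_5).
$$
The spectrum of $B_1$ majorizes that of $B_2$. Two three-dimensional shifts with squared weights $1.8$ and $0.9$, together with a zero block, give $c(B_1-I)=1.8$. Proposition 3.3a gives $2.1\le c(B_2-I)\le2.45$. Hence $n_*(B_1)=3$ and $n_*(B_2)=4$.

3. **Recurrence.** Replacing the powers $W^t$ by arbitrary transfer maps $L_t$, as in the store operator of [1, §5], can give more allocations. For $n=3$, arbitrary maps realize $B=\operatorname{diag}(3I_2,\frac37I_7)$, as shown in Appendix A.7. Proposition 3.3a gives $c(B-I)\ge16/7>2$, so carriers cannot even approximate this target.

## 7. Limitations and open questions

The results concern the Fisher information summed over lags, under isotropic in-loop noise. They do not prescribe the memory curve lag by lag.

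Horizon transfer changes the carrier by a similarity. We do not determine which pairs $(M_m(W),M_n(W))$ occur for one fixed $W$. We also give no bound on the condition number of the similarity, so the required transient gain may be large.

For a non-cyclic similarity class, Theorem 3.1b reduces attainability to horizon two, but we do not describe the resulting set explicitly. The constant in Theorem 5.2b is optimal over all dimensions and may be improvable in a fixed one.

## 8. Related work

**Fisher memory.** The trace budget and the isotropy of normal carriers originate in [2]. The closest work is Lee [1], which supplies the operator $M_n$, the formula for $M_2$ used in Appendix A.4, and attainability at $n=\infty$. Kang, Shirasaka and Suzuki [17] optimize the write direction for a given carrier. Bai, Li and Kou [18] study how a Fisher sum rule can be distributed among sites in a different driven model. We know of no earlier description of the range of $M_n$ at a finite horizon $n\ge3$.

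**Scaling and eigenvalue problems.** Minimizing a log-determinant to prescribe marginals is the method of Gurvits [4]. The triangular form for non-uniform marginals is due to Franks [5], and Lemmas A.2 and A.3 follow that method. The new step is that, for powers of one matrix, the subspace inequalities at all horizons reduce to one family. That reduction is what makes the solution of Horn's problem [6, 7, 8] applicable.

**Hessenberg varieties.** The pairs $U\subseteq U^+$ with $WU\subseteq U^+$, used in Appendix A.6, form a partial-flag version of a Hessenberg variety [11]. Regular Hessenberg varieties are known to have the expected dimension, with a class that does not depend on the regular element [12]. We prove the special case we need, using a finiteness argument from the additive inverse eigenvalue problem [13].

**Reflection sequences.** The numbers $\theta_n$ and $\sigma_j$ occur in Kac's root system for the $n$-arrow Kronecker quiver [14]. Similar sets arise for sums of projections [15]. The complement-and-transpose step in Appendix A.7 is adapted from that literature and from the theory of tight fusion frames [16]. Theorem 5.1 shows that the same numbers govern a single recurrent carrier.

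## Conclusion

An allocation is attainable at horizon $n$ exactly when its deviation from the identity is the self-commutator of a matrix of squared norm below $n-1$. A linear program decides this condition. For anisotropic targets, the answer is the same in every cyclic similarity class. The conditioning needed to realize a target, and the joint behaviour of one carrier across several horizons, remain open.

## Appendix A. Proofs

Write $F_i=\operatorname{span}(e_1,\dots,e_i)$, and let $P_U$ be the orthogonal projector onto $U$. Call $U$ *proper* if $0<\dim U<N$. For $D=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_N)$, define the weight

$$
w_D(U)=\sum_{i<N}(\lambda_i-\lambda_{i+1})\dim(U\cap F_i)+\lambda_N\dim U.
$$

Equivalently, $w_D(U)$ is the sum of $\lambda_i$ over the $\dim U$ indices at which $\dim(U\cap F_i)$ increases. We use three properties.

- $w_D(U)\le\operatorname{tr}(P_UD)$, because $\dim(U\cap F_i)\le\operatorname{tr}(P_UP_{F_i})$.
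- $w_{I+sD}(U)=\dim U+s\,w_D(U)$ for $s>0$.
- If $D\succ0$, then $w_D$ is monotone under inclusion, and $w_D(U)<\operatorname{tr}D$ for proper $U$.

### A.1 Krylov identity

If $U+WU=U\oplus E$, then $\mathcal K_n(U)=U+E+WE+\dots+W^{n-2}E$. Hence

$$
d_n(U)\le\dim U+(n-1)q_W(U).\tag{1}
$$

Since $d_n$ is monotone, this gives one inequality in Lemma 3.1a.

For the other, set $Z_j=\{x:\ x,Wx,\dots,W^jx\in\mathcal K_n(U)\}$ and $\delta_j=\dim Z_{j-1}-\dim Z_j$. For $j\ge1$, the map $Z_j\to Z_{j-1}/Z_j$ induced by $W$ has kernel $Z_{j+1}$. Thus $\delta_{j+1}\le\delta_j$.

The space $\widetilde U=Z_{n-1}$ contains $U$. It satisfies $\widetilde U+W\widetilde U\subseteq Z_{n-2}$, so $q_W(\widetilde U)\le\delta_{n-1}$. Therefore

$$
d_n(U)=\dim\widetilde U+\delta_1+\dots+\delta_{n-1}\ge\dim\widetilde U+(n-1)q_W(\widetilde U).\qquad\square
$$

### A.2 The subspace inequality and normality

**Lemma A.2.** For every real or complex subspace $U$, $\operatorname{tr}(P_UM_n(W))\le d_n(U)$. If equality holds, then $P_U$ commutes with $W$.

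*Proof.* Put $A_t=C_n^{-1/2}W^t$ and $Y=C_n^{-1/2}\mathcal K_n(U)$. Then $\sum A_tA_t^\top=I$ and $A_tU\subseteq Y$. Consequently

$$
d_n(U)=\sum_t\|P_YA_t\|_F^2=\sum_t\|A_tP_U\|_F^2+\sum_t\|P_YA_t(I-P_U)\|_F^2 .
$$

The first sum on the right is $\operatorname{tr}(P_UM_n)$. If the second vanishes, then $P_YA_t=A_tP_U$ for all $t<n$. The cases $t=0,1$ give $A_0P_UW=P_YA_0W=A_0WP_U$, and $A_0$ is invertible. $\square$

If $M_n(W)=I$, every complex invariant subspace gives equality. A Schur form of $W$ then commutes with the projectors of its flag, so it is diagonal. This proves Proposition 3.4.

### A.3 Exact scaling

**Lemma A.3.** Let $B=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_N)$ have trace $N$. Suppose that $w_B(U)<d_n(U)$ for every proper real subspace $U$. Then $M_n(S^{-1}WS)=B$ for some real invertible $S$.

*Proof.* On real upper triangular matrices with positive diagonal, define

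$$
\Phi_W(S)=\log\det\sum_{t<n}W^tSS^\top(W^t)^\top-2\sum_i\lambda_i\log S_{ii}.
$$

Suppose that $S$ is a minimizer, and put $W'=S^{-1}WS$. The difference $\Phi_W(SR)-\Phi_{W'}(R)$ does not depend on $R$. Differentiating along $R=I+\epsilon X$ gives $\operatorname{tr}((M_n(W')-B)X)=0$ for every upper triangular $X$. Since $M_n(W')-B$ is symmetric, it vanishes.

It remains to find a minimizer. The function $\Phi_W$ is unchanged by scaling $S$, so take $\det S=1$. It suffices to show that any sequence with unbounded condition number has a subsequence on which $\Phi_W\to\infty$.

Write $SS^\top=\sum_js_ju_ju_j^\top$ with $s_1\ge\dots\ge s_N$ and orthonormal $u_j$. Pass to a subsequence with $s_1/s_N\to\infty$ and $u_j\to\bar u_j$. Put $U_j=\operatorname{span}(\bar u_1,\dots,\bar u_j)$.

Select a basis greedily from the vectors $W^t\bar u_j$, $t<n$, in order of increasing $j$. It has $d_n(U_j)-d_n(U_{j-1})$ vectors with index $j$. The determinant of the corresponding vectors $W^tu_j$ has a nonzero limit. Keeping this one term in the Cauchy–Binet formula gives

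$$
\log\det\sum_tW^tSS^\top(W^t)^\top\ge\sum_j\bigl(d_n(U_j)-d_n(U_{j-1})\bigr)\log s_j-O(1).
$$

Next let $\pi_i=\prod_{l\le i}S_{ll}^2$. The leading $i\times i$ minor of $(SS^\top)^{-1}=\sum_js_j^{-1}u_ju_j^\top$ equals $1/\pi_i$. Select a basis of $F_i$ greedily from the vectors $P_{F_i}\bar u_j$, in order of decreasing $j$. The number selected with index above $j$ is $\dim P_{F_i}(U_j^\perp)=i-\dim(U_j\cap F_i)$. Cauchy–Binet now gives

$$
\log\pi_i\le\sum_j\bigl(\dim(U_j\cap F_i)-\dim(U_{j-1}\cap F_i)\bigr)\log s_j+O(1).
$$

Multiply by $\lambda_i-\lambda_{i+1}\ge0$, sum over $i<N$, and add the identity $\lambda_N\log\pi_N=\lambda_N\sum_j\log s_j$. This yields

$$
2\sum_i\lambda_i\log S_{ii}\le\sum_j\bigl(w_B(U_j)-w_B(U_{j-1})\bigr)\log s_j+O(1).
$$

The difference $d_n-w_B$ vanishes at $U_0$ and at $U_N$. Summation by parts gives

$$
\Phi_W(S)\ge\sum_{j=1}^{N-1}\bigl(d_n(U_j)-w_B(U_j)\bigr)\log\frac{s_j}{s_{j+1}}-O(1).
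$$

Every coefficient is positive and $s_1/s_N\to\infty$, so $\Phi_W(S)\to\infty$. $\square$

### A.4 Horizon transfer and attainability

*Proof of Theorem 3.1b.* Split $\mathbb R^N$ orthogonally into minimal subspaces invariant under both $W$ and $W^\top$. The operator $M_n$ splits accordingly, so we may treat one block at a time. Thus assume that no proper real subspace has a projector commuting with $W$. After an orthogonal change of basis, $H=M_n(W)-I$ is diagonal and decreasing.

For proper $U$, Lemma A.2 and (1) give

$$
\dim U+w_H(U)\le\operatorname{tr}(P_UM_n(W))<d_n(U)\le\dim U+(n-1)q_W(U).
$$

Put $B'=I+\frac{m-1}{n-1}H$. It follows that

$$
w_{B'}(U)<\dim U+(m-1)q_W(U)\quad\text{for every proper }U.\tag{2}
$$

Fix a proper $U$. By Lemma 3.1a, some $\widetilde U\supseteq U$ has $d_m(U)=\dim\widetilde U+(m-1)q_W(\widetilde U)$. If $\widetilde U$ is proper, then $B'\succ0$ and (2) give $w_{B'}(U)\le w_{B'}(\widetilde U)<d_m(U)$. Otherwise $d_m(U)=N>w_{B'}(U)$. Lemma A.3 at horizon $m$ completes the proof. $\square$

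*Proof of Theorem 3.2.* The map $W\mapsto T=W(I+W^\top W)^{-1/2}$ is a bijection onto the real matrices of norm less than one. Its inverse is $T\mapsto T(I-T^\top T)^{-1/2}$. The horizon-two identity of [1] becomes

$$
M_2(W)-I=(I+WW^\top)^{-1}-(I+W^\top W)^{-1}=T^\top T-TT^\top.
$$

Hence $I+H\in\mathcal R_2$ exactly when $c(H)<1$. By Theorem 3.1b in both directions, an allocation $B$ lies in $\mathcal R_n$ exactly when $I+(B-I)/(n-1)$ lies in $\mathcal R_2$. $\square$

### A.5 Elementary bounds and the linear program

Let $H=T^\top T-TT^\top$, and let $P=P_U$ for a real or complex subspace $U$. The matrix $(I-P)TP$ has rank $q_T(U)$, so

$$
\operatorname{tr}(PH)=\|TP\|_F^2-\|PT\|_F^2\le\|(I-P)TP\|_F^2\le\|T\|_2^2\,q_T(U).\tag{3}
$$

*Proof of Proposition 3.3a.* Both $T^\top T$ and $TT^\top$ lie between $0$ and $\|T\|_2^2I$. This gives $\|H\|_2\le c(H)$.

For the upper bound, list the eigenvalues one at a time. Choose a nonpositive one when the running sum is nonnegative, and a positive one otherwise. The zero trace makes this possible. The partial sums $s_0=0,s_1,\dots,s_N=0$ stay in $[h_N,h_1]$. The cyclic shift $Te_i=\sqrt{s_i-h_N}\,e_{i+1}$ has self-commutator $\operatorname{diag}(s_i-s_{i-1})$ and squared norm at most $h_1-h_N$.

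For the last claim, let $\alpha$ have multiplicity $b$ and put $k=\lceil\alpha/\beta\rceil$. Since $\alpha/\beta=(N-b)/b$, we have $kb<N$. Given $T$ with self-commutator $H$, there is therefore $y\ne0$ such that

$$
Y=\operatorname{span}\bigl(y,T^\top y,\dots,(T^\top)^{k-1}y\bigr)
$$

is orthogonal to the $\alpha$-eigenspace. Applying (3) to $T^\top$ gives $\beta\dim Y\le\|T\|_2^2\,q_{T^\top}(Y)$. Thus $Y$ is not invariant under $T^\top$. This forces $\dim Y=k$ and $q_{T^\top}(Y)=1$, so $\|T\|_2^2\ge k\beta$. $\square$

*Proof of Proposition 3.3b.* Given $T$, the matrices $X=TT^\top$ and $X+H=T^\top T$ share a spectrum $a$ with $a_1-a_N\le\|T\|_2^2$. Conversely, suppose that $X$ and $X+H$ both have spectrum $a$. Write $X=O(X+H)O^\top$ with $O$ orthogonal. Then $T=O(X+H-a_NI)^{1/2}$ has self-commutator $H$ and squared norm $a_1-a_N$. The hive theorem gives the linear program.

Direct sums give $c(H\otimes I_p)\le c(H)$. For the reverse inequality, take an optimal hive $f$ of size $pN$. Then $f(pi,pj)/p$ is a hive of size $N$, since each of its inequalities follows by summing $p^2$ inequalities for $f$. Its boundary differences are block averages of those of $f$. It is therefore feasible for $H$, and its value of $a_1-a_N$ is no larger. $\square$

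### A.6 Cyclic universality

For $U\subseteq\mathbb C^N$ of dimension $r$, let $\Omega(U)$ be the set of $r$-dimensional subspaces $U'$ with $\dim(U'\cap F_i)\ge\dim(U\cap F_i)$ for all $i$. This is a Schubert variety, so it is irreducible and projective. Only finitely many such varieties occur.

**Lemma A.6a.** Let $W_0$ be cyclic. For $g$ in a nonempty Zariski-open subset of $GL_N(\mathbb C)$, the matrix $W=gW_0g^{-1}$ has the following properties for every $U\subseteq\mathbb C^N$, with $q=q_W(U)$.

1. For every matrix $T$, some $U'\in\Omega(U)$ has $q_T(U')\le q$.
2. The codimension of $\Omega(U)$ in the Grassmannian is at most $q(N-q)$.

*Proof.* It suffices to treat one of the finitely many triples $(r,q,\Omega)$. Let $\mathcal Y$ be the variety of pairs $y=(U,U^+)$ with $U\subseteq U^+$, of dimensions $r$ and $r+q$. The pairs with $U\in\Omega$ form an irreducible projective variety $\widetilde\Omega$ of dimension $\dim\Omega+q(N-r-q)$. The linear space $L_y=\{T:TU\subseteq U^+\}$ has codimension $\gamma=r(N-r-q)$.

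We first show that $X=\{y:W_0\in L_y\}$ has codimension at least $\gamma$ in $\mathcal Y$. Take $y_0=(F_r,F_{r+q})$. Then $L_{y_0}$ is defined by the vanishing of $\gamma$ off-diagonal entries.

With all off-diagonal entries fixed, the diagonals that give the characteristic polynomial of $W_0$ form a bounded set. Otherwise, normalizing and passing to a limit would produce a nonzero nilpotent diagonal matrix. A bounded complex affine variety is finite. Hence the matrices in $L_{y_0}$ with this characteristic polynomial form a set of dimension at most $N^2-\gamma-N$.

Because $W_0$ is cyclic, the fibres of $g\mapsto g^{-1}W_0g$ have dimension $N$. So the set

$$
\{g:g^{-1}W_0g\in L_{y_0}\}=\{g:gy_0\in X\}
$$

has dimension at most $N^2-\gamma$. This proves the claim about $X$. By Kleiman's theorem, for general $g$ the set $gX\cap\widetilde\Omega$ is empty or has dimension at most $\dim\widetilde\Omega-\gamma$.

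Now consider $Z=\{(T,y):y\in\widetilde\Omega,\ T\in L_y\}$. It is a vector bundle over $\widetilde\Omega$, so it is irreducible of dimension $N^2+\dim\widetilde\Omega-\gamma$. Its projection $\pi$ to the space of matrices has closed image, because $\widetilde\Omega$ is projective. The fibre over $W$ is $gX\cap\widetilde\Omega$.

If some $U$ has the data $(r,q,\Omega)$ for $W$, this fibre is nonempty. The fibre-dimension theorem then gives

$$
0\le\dim Z-\dim\pi(Z)\le\dim\widetilde\Omega-\gamma .
$$

Thus $\dim\pi(Z)=N^2$, and $\pi$ is onto. This is part 1. The inequality $\dim\widetilde\Omega\ge\gamma$ reads

$$
\dim\Omega\ge(r-q)(N-r-q)=r(N-r)-q(N-q),
$$

which is part 2. $\square$

Real matrices are Zariski dense, so $g$ can be taken real. For real $W_0$ and such $g$, call $W$ a *general conjugate* of $W_0$.

**Lemma A.6b.** Let $W$ be a general conjugate of a cyclic matrix. Let $H\ne0$ be diagonal and decreasing with trace zero.

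1. If $U$ is proper and $q_W(U)=0$, then $w_H(U)<0$.
2. For $\tau\ge0$, we have $c(H)\le\tau$ if and only if $w_H(U)\le\tau q_W(U)$ for every real subspace $U$.

*Proof.* We apply Lemma A.6a to complexifications. Note that $w_H(U)\le w_H(U')$ for $U'\in\Omega(U)$.

For part 1, take $T$ to be the nilpotent shift $e_i\mapsto e_{i+1}$. Its only invariant subspace of dimension $r$ is $\operatorname{span}(e_{N-r+1},\dots,e_N)$. The weight of that subspace is the sum of the $r$ smallest eigenvalues of $H$, which is negative for $0<r<N$.

For part 2, first take $T$ attaining $c(H)$. By (3),

$$
w_H(U)\le w_H(U')\le\operatorname{tr}(P_{U'}H)\le c(H)\,q_W(U).
$$

Conversely, assume the inequalities and let $\tau'>\tau$. With part 1, they give $w_H(U)<\tau'q_W(U)$ for proper $U$. Equivalently, $w_{I+H/\tau'}(U)<d_2(U)$. Lemma A.3, which does not assume positivity, gives $I+H/\tau'\in\mathcal R_2$. Hence $c(H)<\tau'$. $\square$

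*Proof of Theorem 4.1.* We may take $H=B-I\ne0$ diagonal and decreasing. Let $W$ be a general conjugate of $W_0$. Since $c(H)<n-1$, Lemma A.6b gives $w_H(U)<(n-1)q_W(U)$ for every proper $U$. By Lemma A.3, a real conjugate of $W$ has $M_2=I+H/(n-1)$. Theorem 3.1b transfers this to $M_n=B$ within the same similarity class. $\square$

### A.7 The staircase

For $1\le b\le N$, define the relaxed optimum

$$
G(b,N)=\max\Bigl\{\lambda_{\min}\Bigl(\sum_{t<n}A_t^\top A_t\Bigr):\ A_t\in\mathbb R^{N\times b},\ \sum_{t<n}A_tA_t^\top\preceq I_N\Bigr\}.
$$

Then $1\le G(b,N)\le\min\{n,N/b\}$. Let $V$ contain $b$ leading orthonormal eigenvectors of $M_n(W)$. The choice $A_t=C_n^{-1/2}W^tV$ shows that $\lambda_b(M_n(W))\le G(b,N)$.

**Carriers approach $G$.** Suppose first that $N\le(n-1)b$. The matrix $H=(N/b)P_{F_b}-I$ has $c(H)\le N/b\le n-1$ by Proposition 3.3a. By Theorem 3.2, $I+sH\in\mathcal R_n$ for $0<s<1$. Both $\sup_W\lambda_b(M_n)$ and $G(b,N)$ therefore equal $N/b$.

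Suppose next that $N>(n-1)b$. Perturb and rescale an optimal tuple so that it stays feasible, has value above $G-\epsilon$, and $[A_0,\dots,A_{n-2}]$ has full column rank. There is then a matrix $W$ with $W^tA_0=A_t$ for $t<n$. Complete $A_0$ to an invertible matrix $[A_0,E]$ and put $S=[A_0,\delta E]$. We have

$$
\Sigma:=\sum_tW^tSS^\top(W^t)^\top\preceq(1+O(\delta^2))I.
$$

The leading $b\times b$ block of $M_n(S^{-1}WS)$ is $\sum_tA_t^\top\Sigma^{-1}A_t$. By interlacing, $\lambda_b\ge(G-\epsilon)/(1+O(\delta^2))$. Letting $\delta\to0$ and then $\epsilon\to0$ gives $\sup_W\lambda_b(M_n)=G(b,N)$.

**A recursion for $G$.** If $N\ge nb$, isometries with orthogonal ranges give $G=n$. In the remaining range $(n-1)b<N<nb$, put $b'=nb-N$, so that $0<b'<b$.

Feasibility says that $A=[A_0,\dots,A_{n-1}]$ is a contraction. Then $A^\top A$ is dominated by an orthogonal projector $\Pi$ of rank $N$ on $\mathbb R^{nb}$, and every such projector comes from a feasible tuple. Write $I-\Pi=R^\top R$ with $R=[R_0,\dots,R_{n-1}]$ and $R_t\in\mathbb R^{b'\times b}$. Summing diagonal blocks gives

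$$
G(b,N)=n-\rho,\qquad \rho=\min\Bigl\{\Bigl\|\sum_tR_t^\top R_t\Bigr\|_2:\ \sum_tR_tR_t^\top=I_{b'}\Bigr\}.
$$

For a minimizer, the tuple $\rho^{-1/2}R_t^\top$ shows that $G(b',b)\ge1/\rho$. Conversely, let $A_t'$ be optimal for $G(b',b)$ and put $D=\sum_tA_t'^\top A_t'$. The tuple $R_t=D^{-1/2}A_t'^\top$ shows that $\rho\le1/G(b',b)$. Hence

$$
G(b,N)=\phi\bigl(G(b',b)\bigr),\qquad \phi(x)=n-1/x.
$$

The map $\phi$ is increasing. It sends $b/b'$ to $N/b$ and maps $\mathcal S_n$ onto $\mathcal S_n\cap[n-1,n)$. It therefore commutes with rounding down to $\mathcal S_n$. Induction on $b$ proves Theorem 5.1. $\square$

**The example of §6.** For $n=3$ we have $G(3,7)=7/3$. Comparing traces, an optimal tuple satisfies $\sum A_tA_t^\top=I_7$ and $\sum A_t^\top A_t=\frac73I_3$. Split $I_6=[E_0,E_1,E_2]$ into $6\times2$ blocks and set $L_t=E_t\oplus\sqrt{3/7}\,A_t^\top$. Then $\sum L_tL_t^\top=I_9$ and $\sum L_t^\top L_t=\operatorname{diag}(3I_2,\frac37I_7)$.

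### A.8 The self-commutator bound and the peak threshold

**Lemma A.8.** Let $k\ge2$ be an integer. If $\operatorname{tr}H=0$ and $-I\preceq H\preceq\frac{k^2}{k+1}I$, then $c(H)\le k$.

*Proof.* **Reduction to two eigenvalues.** By lower semicontinuity, assume that $H\ne0$ has rational eigenvalues. Let $s$ be the sum of the positive ones. Choose an integer $p\ge1$ such that every $p|h_i|/s$ is an integer.

For each pair of indices with $h_i>0>h_j$, form a trace-zero block from $p|h_j|/s$ copies of $h_i$ and $ph_i/s$ copies of $h_j$. Up to orthogonal equivalence, $H\otimes I_p$ is the direct sum of these blocks and a zero block. By Proposition 3.3b, it suffices to treat

$$
H=\operatorname{diag}(\alpha I_b,-\beta I_{N-b}),\qquad 0<\alpha\le\frac{k^2}{k+1},\qquad 0<\beta\le1.
$$

If $\alpha+\beta\le k$, Proposition 3.3a applies. Otherwise $\alpha>k-1\ge(k-1)\beta$ and $\beta>k/(k+1)\ge\alpha/k$. Thus $\xi=\alpha/\beta=(N-b)/b$ lies in $(k-1,k)$. Put $D=H/\beta$ and $\epsilon=k-\xi$.

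**Case $\epsilon\ge1/k$.** Here $N/b\le k+1-1/k\le\theta_{k+1}$. Theorem 5.1 gives matrices in $\mathcal R_{k+1}$ with $\lambda_b\to N/b$. Positivity and the trace force their spectra to converge to that of $I+D$. Theorem 3.2 and lower semicontinuity give $c(D)\le k$. Hence $c(H)\le k\beta\le k$.

**Case $\epsilon<1/k$.** We show that $c(D)\le\tau$, where

$$
\tau=\frac{k+1}k\,\xi=\frac Nb-\frac\epsilon k .
$$

This gives $c(H)\le\alpha(k+1)/k\le k$.

The shift $e_i\mapsto e_{i+b}$ satisfies $d_k(F_b)=kb$ and $d_{k+1}(F_b)=N$. These are maximal-rank conditions. They therefore hold for a nearby cyclic matrix, and for some general conjugate $W$ of that matrix. For a real subspace $U$, put

$$
q=q_W(U),\quad x=\dim(U\cap F_b),\quad z=\dim U-x,\quad x'=b-x,\quad z'=N-b-z.
$$

Then

$$
w_D(U)=\xi x-z=z'-\xi x'=\frac{xz'-x'z}{b}.
$$

These dimensions obey three constraints.

- By (1), $kx=d_k(U\cap F_b)\le d_k(U)\le x+z+(k-1)q$. Hence $x\le q+z/(k-1)$.
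- By (1), $N=d_{k+1}(F_b)\le d_{k+1}(U)+(k+1)x'\le x+z+kq+(k+1)x'$. Hence $z'\le k(q+x')$.
- The subspaces of dimension $x+z$ that meet $F_b$ in dimension at least $x$ form a family of dimension at most $xx'+z(x'+z')$. This family has codimension at least $xz'$ and contains $\Omega(U)$. Lemma A.6a gives $xz'\le q(N-q)$.

Suppose that $w_D(U)>\tau q$. The first constraint and $\xi<k$ give

$$
\xi q+\frac{\xi q}{k}<w_D(U)\le\xi q+\Bigl(\frac{\xi}{k-1}-1\Bigr)z\le\xi q+\frac{\xi z}{k(k-1)},
$$

so $z\ge q$.

The second constraint gives $w_D(U)\le kq+\epsilon x'$. Since $\tau-k=1-\epsilon-\epsilon/k>1/4$ and $\epsilon<1/2$, we obtain $x'\ge q/2$.

The third constraint gives $b\tau q<q(N-q)-x'z$, that is,

$$
q^2+x'z<\frac{\epsilon bq}{k}\le\frac{bq}4.
$$

Finally, $b=x+x'\le q+z+x'$ by the first constraint. Therefore

$$
bq\le q^2+qz+qx'\le q^2+3x'z<\tfrac34\,bq,
$$

a contradiction. So $w_D(U)\le\tau q_W(U)$ for every $U$, and Lemma A.6b gives $c(D)\le\tau$. $\square$

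*Proof of Theorem 5.2a.* Let $\mu$ be the stated maximum. For $k=1$ the upper bound is Proposition 3.3a. For $k\ge2$, apply Lemma A.8 to $kH/\mu$.

For the lower bound, take $0<\alpha'\le\alpha$ and $0<\beta'\le\beta$ with rational ratio. There is a trace-zero matrix with exactly the eigenvalues $\alpha'$ and $-\beta'$, and its cost is at least $\beta'\lceil\alpha'/\beta'\rceil$. Choosing $\beta'=\beta$ and $\alpha'/\beta\in(k-1,\alpha/\beta]$ gives $k\beta$. Choosing $\alpha'=\alpha$ and letting $\alpha/\beta'$ decrease to $k$ gives $(k+1)\alpha/k$ in the limit. $\square$

*Proof of Theorem 5.2b.* Put $k=n-1$, so that $k^2/(k+1)=n-2+1/n$. The spectrum of $B-I$ lies strictly inside the interval of Lemma A.8. Applying the lemma to a slightly larger multiple of $B-I$ gives $c(B-I)<n-1$. Theorem 3.2 then shows that $B\in\mathcal R_n$.

For sharpness, fix any $\alpha$ with $(n-1)^2/n<\alpha<n-1$. Take $N=nb+1$ and $\beta=\alpha b/(N-b)<1$. The matrix

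$$
B=\operatorname{diag}\bigl((1+\alpha)I_b,\ (1-\beta)I_{N-b}\bigr)
$$

is an allocation, and $\lceil\alpha/\beta\rceil=n$. Proposition 3.3a gives $c(B-I)\ge n\beta$. As $b\to\infty$, this lower bound tends to $n\alpha/(n-1)>n-1$. Hence $B\notin\mathcal R_n$ for large $b$, while its peak $1+\alpha$ can be arbitrarily close to $n-1+1/n$. $\square$
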